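# A Short Proof of the Minimum-Latency Formula for Multi-Hop Networks with Buffers

Claude

*Autonomous unpublished manuscript*

*Abstract*—Yang, Haenggi, and Xiao gave a recursive formula for the minimum time needed to send a divisible file through a line of buffered relays with parallel channels in every hop. We give a short, self-contained proof of this formula and of the allocation that attains it, for any numbers of hops and channels and any positive capacities. Each channel contributes one linear inequality, and chaining these inequalities bounds the latency for all allocations and arrival orders at once. We use the service convention implicit in the original proof: a relay finishes serving a fraction when that fraction has reached the destination. We also show that some such convention is needed. If a relay is instead released as soon as the fraction has crossed the next hop, the formula remains achievable, but it is the minimum exactly when every hop other than the last two has a single channel.

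## I. INTRODUCTION

### A. Background and Motivation

A file that crosses a hop with several channels can be split among them. Splitting in proportion to the capacities clears that hop fastest, but leaves the next relay idle until all fractions arrive together. Staggering the arrivals lets the relay start earlier. Yang, Haenggi, and Xiao [1] call the best end-to-end choice of splits the *global allocation*. Their main result [1, Theorem 2] gives this allocation and its latency by a recursion over the hops.

The allocation is easy to describe: each fraction arrives just as its predecessor has been served. The substance of the theorem is that no other allocation does better, whatever order of arrival it produces. This note gives a direct reason for that fact.

### B. Related Works

The proof in [1] first treats two hops. For a fixed arrival order, it writes the completion times as a recursion of maxima, decomposes the minimization one channel at a time, balances an increasing function against a decreasing one, and solves the resulting equations [1, Appendix A]. The symmetry of the answer in the capacities, which makes the order immaterial, appears in a later expansion [1, Eq. (52)]. Longer networks are handled by replacing the downstream hops with one equivalent channel. We keep this last idea.

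With time reversed, the two-hop problem is the classical problem of distributing a divisible load over a bus: the relay becomes the bus and the channels become processors. Bataineh, Hsiung, and Robertazzi [2] obtained closed forms for buses and trees and aggregated subnetworks into equivalent processors. Sohn and Robertazzi [3] proved that the optimum on a bus has all processors finishing simultaneously. The usual treatments [4], [5] establish this principle by shifting load or by linear programming, solve the equations it gives, and compare orders by exchanging adjacent processors. The recent account [6] also derives its closed form from this principle.

Two ingredients of our proof are familiar from single-machine scheduling. One is that a schedule lasts at least until a given release time plus the work released at or after that time; see, e.g., [7]. The other is the order-independent product that gives the makespan of jobs whose durations are proportional to their starting times, as in Mosheiov [8]. We are not aware of an earlier proof of the latency formula, or of its bus counterpart, that combines the two.

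### C. Objective and Contributions

The theorem is due to [1], and our objective is to simplify its proof. The contributions are the following.

- We prove optimality by chaining the single inequality (3) below. No structural property of optimal allocations has to be established first, and no perturbation, exchange argument, or linear programming is used. No cited result is needed.
- We make explicit the service convention behind the equivalent channel of [1], and prove the theorem for all networks under that convention. Separately, we determine the networks for which the formula is still the minimum when relays are released after one hop.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

We follow the notation of [1]. Node $n+1$ is the source, nodes $n,\dots,1$ are relays, and node $0$ is the destination. For $0\le h\le n$, hop $h$ leads from node $h+1$ to node $h$. It has $m_h\ge1$ channels with capacities $C_{h,1},\dots,C_{h,m_h}>0$.

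An *allocation* consists of numbers $\alpha_{h,k}\ge 0$ with $\sum_k\alpha_{h,k}=1$ for each $h$. To serve a fraction of size $x$, node $h+1$ cuts it into pieces of sizes $x\alpha_{h,k}$ and starts them simultaneously on their channels. Piece $k$ arrives at node $h$ after time $x\alpha_{h,k}/C_{h,k}$, and only then can it be served there as a fraction in its own right. A relay can receive while it transmits. It serves one fraction at a time, in order of arrival and as early as possible.

It remains to say when a service ends.

**End-to-end completion.** *The service of a fraction ends when all of its data have reached the destination.*

This convention is implicit in [1]. There, a job is complete once its last task has left the system, and the proof of Theorem 2 treats all hops below a relay as one channel carrying one fraction at a time. Sec. III-C examines the other natural convention.

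### B. Problem Formulation

**Definition 1** (End-to-End Latency). *Let the source start serving a file of size $1$ at time $0$ in an empty network. The latency of an allocation is the time at which the destination holds the whole file. We write $\tau_h^*$ for the minimum latency of the network formed by hops $0,\dots,h$, with node $h+1$ as its source.*

The global allocation problem is to find $\tau_n^*$ and an allocation attaining it. All transmission times are proportional to size, so a file of size $x$ takes $x$ times as long as a file of size $1$.

## III. TRAFFIC ALLOCATION FOR MULTI-HOP NETWORKS

### A. Latency for a Single Relay

Consider a unit file split into fractions $\alpha_1,\dots,\alpha_m$ over channels with capacities $C_1,\dots,C_m$, so that fraction $k$ reaches a relay at time $\alpha_k/C_k$. Let $\tau$ be the time at which the relay ends its last service. For a given $t>0$, put

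$$
P_k\triangleq\prod_{i=1}^{k}(1+tC_i),\qquad P_0\triangleq1,\qquad P\triangleq P_m>1 .
$$

**Lemma 1.** *If serving a fraction of size $x$ takes at least $tx$, then every split satisfies*

$$
\tau\ \ge\ \frac{tP}{P-1}. \tag{1}
$$

*If it takes exactly $tx$, then equality holds, and no fraction waits, for*

$$
\alpha_k=\frac{P_k-P_{k-1}}{P-1}=\frac{tC_kP_{k-1}}{P-1}. \tag{2}
$$

*Proof.* Since $P$ is symmetric in the capacities, we may prove (1) with the channels numbered in order of arrival. (Empty fractions arrive at time $0$.) Let

$$
s_k\triangleq\tau-t\sum_{i>k}\alpha_i,\qquad 0\le k\le m .
$$

Fractions $k,\dots,m$ are served one at a time between $\alpha_k/C_k$ and $\tau$, so $\alpha_k/C_k\le s_{k-1}$. Hence

$$
s_k=s_{k-1}+t\alpha_k\ \le\ (1+tC_k)\,s_{k-1}. \tag{3}
$$

Chaining (3) gives $\tau=s_m\le Ps_0=P(\tau-t)$, which is (1).

The fractions (2) are positive and sum to $1$. Fraction $k$ arrives at time $tP_{k-1}/(P-1)$. Served at once for time $t\alpha_k$, it finishes at $tP_k/(P-1)$, which for $k<m$ is the arrival time of fraction $k+1$. So no fraction waits, and the last one finishes at $tP/(P-1)$. □

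### B. Latency for General Networks

Applying Lemma 1 once per hop gives the main theorem, which we state in its original form.

**Theorem 1** ([1, Theorem 2]). *Assume end-to-end completion. For any $n\ge0$, any numbers of channels, and any positive capacities, the minimum latency $\tau_n^*$ is given by*

$$
\tau_0^*=\Big(\sum_{k=1}^{m_0}C_{0,k}\Big)^{-1},\qquad
\tau_h^*=\frac{\big(C_{h,m_h}^{-1}+\tau_{h-1}^*\big)\,w_{h,m_h}}{\sum_{j=1}^{m_h}w_{h,j}}\quad(1\le h\le n), \tag{4}
$$

*where $w_{h,k}\triangleq\prod_{i=1}^{k-1}C_{h,i+1}\big(C_{h,i}^{-1}+\tau_{h-1}^*\big)$ and $w_{h,1}=1$. It is attained, with no waiting at any relay, by*

$$
\alpha_{0,k}=\frac{C_{0,k}}{\sum_{j=1}^{m_0}C_{0,j}},\qquad
\alpha_{h,k}=\frac{w_{h,k}}{\sum_{j=1}^{m_h}w_{h,j}}\quad(1\le h\le n). \tag{5}
$$

*Proof.* We use induction on $n$. For $n=0$, an allocation with latency $\tau$ has $\alpha_{0,k}\le C_{0,k}\tau$ for all $k$. Summing gives $1\le\tau\sum_kC_{0,k}$, with equality for (5).

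Let $n\ge1$, put $t=\tau_{n-1}^*$, and drop the hop index $n$. Each service at node $n$ begins with the network below it empty. By induction and scaling, serving a fraction of size $x$ takes at least $tx$. It takes exactly $tx$, with no waiting downstream, when the lower hops use (5). By Lemma 1, the minimum latency is therefore $tP/(P-1)$, and (2) attains it without waiting.

These are the stated formulas. Indeed, $w_k=C_kP_{k-1}/C_1$ is proportional to the $\alpha_k$ of (2), so (2) equals (5). The right side of (4) is then $(C_m^{-1}+t)\alpha_m=tP/(P-1)$. □

This completes the proof of the main result. It gives the recursion in the symmetric form

$$
1-\frac{\tau_{h-1}^*}{\tau_h^*}=\prod_{k=1}^{m_h}\frac{1}{1+\tau_{h-1}^*C_{h,k}}. \tag{6}
$$

For two hops with two unit-capacity channels each, $t=1/2$ and $P=9/4$. Thus $\tau_1^*=9/10$ with source split $(2/5,3/5)$, in agreement with [1, Fig. 4(b)].

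### C. Discussion of the Service Convention

The lower bound (1) uses only the lengths of the services and the fact that they do not overlap. Under end-to-end completion, the same induction therefore shows that $\tau_n^*$ cannot be improved by idling, by reordering a queue, or by choosing a new split for each fraction.

The moment at which a service ends does matter. Under *per-hop completion*, a service at node $h$ ends as soon as all its pieces have reached node $h-1$. Take $n=2$, $(m_2,m_1,m_0)=(2,1,1)$, and unit capacities, for which (4) gives $9/4$. With per-hop completion and the source split $(1/3,2/3)$, the first fraction reaches nodes $2,1,0$ at times $1/3,\,2/3,\,1$. The second reaches them at times $2/3,\,4/3,\,2$. The latency is $2<9/4$, so the theorem of [1] would be false under this reading. The next result says exactly when it survives.

**Proposition 1.** *Under per-hop completion, allocation (5) still has the latency given by (4). This latency is the minimum if and only if $m_h=1$ for all $2\le h\le n$. In particular, it is the minimum whenever $n\le1$.*

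*Proof.* See Appendix A. □

## IV. CONCLUSIONS

Under end-to-end completion, the optimality of the global allocation follows from one observation. Measured against a deadline $\tau$, a channel of capacity $C_k$ can multiply the latest starting time of the relay's remaining work by at most $1+tC_k$. That time must grow from $\tau-t$ to $\tau$. The product of the factors gives the minimum latency, equality gives the allocation, and commutativity removes the question of arrival order. Under per-hop completion, the same formula is achievable and is optimal precisely for the networks in Proposition 1. We have not determined the per-hop optimum for the other networks.

## APPENDIX A
## PROOF OF PROPOSITION 1

Here $\tau_h^*$ denotes the value in (4). Under end-to-end completion, allocation (5) causes no waiting. Releasing the relays earlier therefore changes no transmission time, which proves the first claim.

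Suppose that $m_h=1$ for all $2\le h\le n$. Then every relay other than node $1$ serves only one fraction, and at node $1$ the two conventions coincide. Every allocation has the same latency under both conventions, so Theorem 1 applies.

Otherwise, consider the largest $h\ge2$ with $m_h\ge2$. The hops above it carry the file in one piece and add the same constant to every latency, so we may assume $h=n$. Drop the hop index $n$, put $t=\tau_{n-1}^*$, and start from allocation (5). Let $b$ be the time at which fraction $m$ arrives at node $n$. By the proof of Lemma 1, the delivery of the first $m-1$ fractions also ends at $b$.

On each hop below node $n$, there is a positive gap between the last transmission of data from the first $m-1$ fractions and the first transmission of data from fraction $m$:

- On hops $1,\dots,n-1$, the earlier data finish strictly before $b$, because they must still cross hop $0$. Fraction $m$ starts no earlier than $b$.
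- On hop $0$, the earlier data finish at $b$. Fraction $m$ starts strictly after $b$, because its pieces must first cross hop $n-1\ge1$.

Now multiply $\alpha_1,\dots,\alpha_{m-1}$ by $1+\varepsilon$, replace $\alpha_m$ by $\alpha_m'=\alpha_m-\varepsilon(1-\alpha_m)$, and keep the splits in the lower hops. Consider the timetable in which every piece is forwarded on arrival. For the first $m-1$ fractions it is the old timetable scaled by $1+\varepsilon$, and for fraction $m$ it is the old timetable scaled by $\alpha_m'/\alpha_m$. So no two services at a relay overlap within either group.

For small $\varepsilon>0$, we have $0<\alpha_m'<\alpha_m$, and the finitely many gaps between the groups remain positive. This timetable is thus the schedule under per-hop completion. Fraction $m$ finishes last, at time

$$
\alpha_m'\big(C_m^{-1}+t\big)<\alpha_m\big(C_m^{-1}+t\big)=\tau_n^* .
$$

Hence (4) is not the minimum. □

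## REFERENCES

[1] G. Yang, M. Haenggi, and M. Xiao, "Traffic allocation for low-latency multi-hop networks with buffers," arXiv:1711.08363, 2017.

[2] S. Bataineh, T.-Y. Hsiung, and T. G. Robertazzi, "Closed form solutions for bus and tree networks of processors load sharing a divisible job," *IEEE Trans. Comput.*, vol. 43, no. 10, pp. 1184–1196, 1994.

[3] J. Sohn and T. G. Robertazzi, "Optimal divisible job load sharing for bus networks," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, no. 1, pp. 34–40, 1996.

[4] O. Beaumont, H. Casanova, A. Legrand, Y. Robert, and Y. Yang, "Scheduling divisible loads on star and tree networks: Results and open problems," *IEEE Trans. Parallel Distrib. Syst.*, vol. 16, no. 3, pp. 207–218, 2005.

[5] H. Casanova, A. Legrand, and Y. Robert, *Parallel Algorithms*. Chapman & Hall/CRC, 2008.

[6] B. Veeravalli, "Accelerating divisible load processing through machine learning: A practical framework for large-scale workloads," arXiv:2605.23247, 2026.

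[7] J. Carlier, "The one-machine sequencing problem," *Eur. J. Oper. Res.*, vol. 11, no. 1, pp. 42–47, 1982.

[8] G. Mosheiov, "Scheduling jobs under simple linear deterioration," *Comput. Oper. Res.*, vol. 21, no. 6, pp. 653–659, 1994.
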